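# Optimal Tuning Curves for Stimuli without a Density: Shortest Paths and the Price of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L_p$-optimal coding by one Poisson neuron whose rate lies between two positive bounds, without assuming that the prior has a density or that the tuning curve is sigmoidal. For long coding times, and errors that are not exponentially small in time, we characterize the attainable errors up to a constant factor. The firing range must accommodate the shortest path through the stimuli in an explicit metric, while a sigmoid has to visit them from left to right. Consequently, for every prior with infinite support and a finite moment of order above $p$, a sigmoid given $4+\delta$ times as long eventually matches the best tuning curve, up to a factor in the loss that depends only on $p$ and $\delta$. The constant 4 is best possible. Within this class of priors, we find the order of the optimal loss when the quantization error follows a power law, and its exact exponent when the quantization error decays faster than every power. For a geometric prior the optimal loss at time $T$ is $\exp(-(c+o(1))T^{1/3})$, with an explicit $c$ that does not depend on $p$.

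## 1 Introduction

A rate-coding neuron has a limited firing range, and its tuning curve divides this range among the stimuli. The best division depends on the prior and on the loss. Wang, Stocker and Lee [1] showed that, for a sigmoidal neuron and a long coding time, the $L_p$ loss is minimized when the square root of the Fisher information is proportional to the prior density raised to the power $1/(p+1)$. This contains the infomax solution [2, 3] as the limit $p\to0$, and has been extended to other noise models and constraints [4, 5].

Two assumptions underlie this solution. The first is that the prior has a density, which excludes counts, clusters of discrete alternatives and fractal distributions. The second is that the tuning curve is monotone. Staircase tuning at short times has been studied in [6, 7], and monotone and peaked tuning have been compared numerically in [8]. Priors without a density have been treated for a fixed linear encoder [9], for finite signal constellations [10] and for noiseless quantizers [11]. To our knowledge there is no theory of the optimal noisy encoder for a general prior, and no bound on what monotonicity can cost.

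Here we ask what the best tuning curve achieves when both assumptions are dropped, and how much longer a sigmoid needs to do as well. We replace the constraint on Fisher information by a constraint on the length of a path. An unrestricted neuron may choose the order of the path, and a sigmoid may not. The two lengths differ by at most a factor of two, which is a factor of four in time. We then derive optimal codes for two broad classes of priors.

## 2 Model and Methods

### 2.1 Encoding and Decoding Model

Fix $p>0$ and $0<h_{\min}<h_{\max}$. A *code* at time $T$ consists of a Borel tuning curve $h:\mathbb R\to[h_{\min},h_{\max}]$ and an arbitrary decoder $\hat s(N)$, where the count $N$ is Poisson with mean $Th(s)$. The code is *sigmoidal* if $h$ is nondecreasing. Its risk and its loss under a prior $\pi$ are

$$R(s)=\mathbf E_s|\hat s(N)-s|^p,\qquad \int R\,d\pi .$$

Let $\mathcal L(T)$ be the infimum of the loss over all codes, and $\mathcal L^\uparrow(T)$ the infimum over sigmoidal codes. We call a prior *admissible* if it has infinite support and $\int|s|^q d\pi<\infty$ for some $q>p$.

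Poisson noise has approximately unit variance on the square root scale. We therefore write

$$x(s)=2\sqrt{Th(s)},\qquad Y=2\sqrt N,\qquad W=2\sqrt T\left(\sqrt{h_{\max}}-\sqrt{h_{\min}}\right). \tag{1}$$

Thus $x$ ranges over an interval of width $W$. The constraint used in [1] is $\int\sqrt{\mathcal I(s)}\,ds\le W$, where $\mathcal I$ is the Fisher information.

### 2.2 Error Profiles and Path Lengths

An *error profile* is a function $\sigma:S\to(0,\infty]$ on a nonempty set $S\subset\mathbb R$. A code *attains* $\sigma$ if $R(s)\le\sigma(s)^p$ for all $s\in S$.

A finite set $P\subset S$ is *separated* for $\sigma$ if $|s-t|\ge4\max(\sigma(s),\sigma(t))$ for all distinct $s,t\in P$. For such pairs, define

$$a(s,t)=\log\frac{|s-t|}{\sigma(s)},\qquad \rho(s,t)=\sqrt{2p\,a(s,t)}+\sqrt{2p\,a(t,s)} . \tag{2}$$

Note that $a\ge\log4>1$. Lemma 2 below shows that $\rho$ is a metric on $P$. The *length* of an ordering of $P$ is the sum of $\rho$ over consecutive points. Put

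$$\Lambda(\sigma)=\sup_P\ (\text{length of the shortest ordering of }P),$$
$$\Lambda^\uparrow(\sigma)=\sup_P\ (\text{length of the increasing ordering of }P), \tag{3}$$

where $P$ runs over the separated sets. Both quantities are nonincreasing in $\sigma$.

## 3 Two Classical Benchmarks

### 3.1 Two-Point Bound

The Bhattacharyya coefficient of the counts under $s$ and $t$ is $\exp(-(x(s)-x(t))^2/8)$. Le Cam's inequality [12] says that the two error probabilities of any test sum to at least half its square. Hence

$$R(s)+R(t)\ge\tfrac12\left(|s-t|/2\right)^p e^{-(x(s)-x(t))^2/4}. \tag{4}$$

An admissible prior gives positive mass to $n+1$ disjoint compact intervals, for any $n$. Each contains a point whose risk is at most a constant times the loss, and two of these points have $|x(s)-x(t)|\le W/n$. Since $n$ is arbitrary, Eq.(4) gives

$$\mathcal L(T)\ge e^{-o(T)}. \tag{5}$$

So errors that are exponentially small in $T$ can be neglected for these priors.

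### 3.2 Quantization Error

A noiseless encoder with $n$ levels has optimal loss [11]

$$V_n=\inf_{1\le|A|\le n}\int \operatorname{dist}(s,A)^p\,d\pi(s). \tag{6}$$

A neuron can imitate a quantizer by spacing its levels far enough apart that confusions are negligible. With equal spacing this costs a logarithmic factor, as in the analog coding scheme of [14]. The spacing $\rho$ instead adapts to what each confusion would cost.

## 4 Attainable Errors and the Price of Monotonicity

We give two theorems. The first says which error profiles a neuron can attain, and the second compares sigmoids with all other tuning curves. Both are proved in Appendix A.

**Theorem 1.** *For each $\delta\in(0,1)$ there are $K=K(p,\delta)\ge1$ and constants $c,T_0>0$, depending also on $h_{\min},h_{\max}$, with the following property. Let $T\ge T_0$, and let $\sigma$ be a profile on a bounded set $S$ with*

$$\operatorname{diam}S\le e^{cT}\inf_S\sigma . \tag{7}$$

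(a) *If $(1+\delta)\Lambda(\sigma)\le W$, then some code attains $K\sigma$. Its decoder takes values in $S$.*

(b) *If some code attains $\sigma$, then $\Lambda(K\sigma)\le(1+\delta)W$.*

(c) *Both statements hold for sigmoidal codes, with $\Lambda^\uparrow$ in place of $\Lambda$.*

For a small constant $\sigma$ on an interval of length $D$, both lengths are of order $D/\sigma$, as the Fisher constraint suggests. If the same precision is required only at the two endpoints, the length is $\sqrt{8p\log(D/\sigma)}$. This square root of a logarithm is familiar from two-point bounds on superefficiency [13]. Theorem 1 shows that adding such costs along a path accounts for the whole range that is needed.

**Theorem 2.** *Let $\delta\in(0,1)$. There are $K=K(p,\delta)$ and constants $c,T_0>0$, depending also on $h_{\min},h_{\max}$, such that the following hold.*

(a) *Every profile satisfies $\Lambda(\sigma)\le\Lambda^\uparrow(\sigma)\le2\Lambda(\sigma)$.*

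(b) *For every code at time $T\ge T_0$, with risk $R$, there is a sigmoidal code at time $(4+\delta)T$ whose risk is at most $K(R(s)+e^{-pcT})$ at every $s$ with $|s|\le e^{cT}$.*

(c) *For every admissible prior and all sufficiently large $T$,*

$$\mathcal L^\uparrow((4+\delta)T)\le K\,\mathcal L(T). \tag{8}$$

(d) *There is an admissible prior on $[-1,1]$, not depending on $\delta$, for which*

$$\limsup_{T\to\infty}\frac{\mathcal L^\uparrow((4-\delta)T)}{\mathcal L(T)}=\infty .$$

Part (a) is related to the double-tree bound for travelling salesman tours [15], and to near-optimal fixed orders on hyperbolic spaces [16]. Because of the square roots, $\rho$ does not add along the edges of a tree, so a different argument is needed.

The prior in (d) has atoms on both sides of zero at widely spaced scales. A sigmoid must cross these scales twice, once on each side. A single-peaked curve lists the stimuli by absolute value and crosses them once.

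## 5 Optimal Tuning Curves: Densities, Fractals and Counts

It remains to choose the profile for a given prior. For $\tau>0$ define, on $S=\mathbb R$,

$$\sigma_\tau(s)=\inf\{r>0:\ r^p\,\pi([s-r,s+r])\ge\tau\}. \tag{9}$$

This gives each resolution cell about the same loss, a principle also used in quantization [17]. Where $\pi$ has a continuous positive density $f$, we have $\sigma_\tau\sim(\tau/2f)^{1/(p+1)}$ as $\tau\to0$, which is the power law of [1]. Eq.(9), however, makes sense for every prior. The next two theorems are proved in Appendix B. We write $\asymp$ for equality up to constant factors.

**Theorem 3.** *Let $\pi$ be admissible, and let $T\to\infty$.*

(a) *If $V_n\asymp n^{-\kappa}$ for some $\kappa>0$, then $\mathcal L(T)\asymp\mathcal L^\uparrow(T)\asymp T^{-\kappa/2}$.*

(b) *If $V_n=O(n^{-\kappa})$ for every $\kappa$, then*

$$-\log\mathcal L(T)\sim\sup\{E:\ \Lambda(\sigma_{e^{-E}})\le W\}, \tag{10}$$

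*and the same holds for $\mathcal L^\uparrow$ with $\Lambda^\uparrow$.*

*In both cases these rates are attained by the code of Theorem 1 for a truncated profile $\sigma_\tau$.*

For integer stimuli the solution has a closed form.

**Theorem 4.** *Let $\pi=(\pi_k)$ be a prior on $\mathbb Z$ with infinite support and all moments finite. Define $F=F(T)$ and $u_k$ by*

$$u_k=\sqrt{2(F+\log\pi_k)_+},\qquad 2\sum_k u_k=W. \tag{11}$$

(a) *For every $p>0$, $-\log\mathcal L(T)\sim-\log\mathcal L^\uparrow(T)\sim F$ as $T\to\infty$.*

(b) *The infimum over codes of $\mathbf P[\hat s\ne s]$, and that of the conditional entropy $H(s\mid N)$, are also $e^{-(1+o(1))F}$.*

(c) *All these exponents are attained by the sigmoid*

$$h(k)=\left(\sqrt{h_{\min}}+\left(\sqrt{h_{\max}}-\sqrt{h_{\min}}\right)\frac{\sum_{j<k}u_j+u_k/2}{\sum_j u_j}\right)^2 . \tag{12}$$

Eq.(12) has the same form as the solution in [1], with the power of the prior replaced by the square root of a shifted logarithm. Minimizing $H(s\mid N)$ is infomax. So for these priors one tuning curve attains the best exponent for infomax, discrimax and every $L_p$ loss.

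## 6 Examples

**Densities and fractals.** An admissible prior with a density has $V_n\asymp n^{-p}$. The middle-thirds Cantor distribution has $V_n\asymp n^{-p/D}$ with $D=\log2/\log3$ [11]. By Theorem 3(a), their optimal losses have orders $T^{-p/2}$ and $T^{-p/(2D)}$. The gaps of the Cantor set cost no logarithmic factor.

**Geometric prior.** Let $\pi_k\propto e^{-\beta k}$ for $k\ge0$. Comparing the sum in Eq.(11) with an integral gives $W\sim\frac{4\sqrt2}{3\beta}F^{3/2}$. Therefore

$$-\log\mathcal L(T)\sim\frac12\left(9\beta^2\left(\sqrt{h_{\max}}-\sqrt{h_{\min}}\right)^2T\right)^{1/3}. \tag{13}$$

The fraction in Eq.(12) is $1-(1-\beta k/F)_+^{3/2}+o(1)$.

Suppose that one instead made the steps of $\sqrt h$ proportional to $\pi_k^{1/(p+1)}$. Where $\pi_k\asymp W^{-(p+1)}$, the step $x(k+1)-x(k)$ would be bounded. By Eq.(4), every decoder would then have loss at least of order $T^{-(p+1)/2}$.

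## 7 Discussion

We have expressed the range that a Poisson neuron needs as the length of a path through the stimuli. This description requires neither a density nor a monotone tuning curve. It shows that for admissible priors, up to constant factors in the loss, the worst-case price of monotonicity is exactly a factor of four in coding time. For integer stimuli with all moments finite, monotonicity costs nothing in the exponent.

The results have three limitations. First, the loss is determined only up to the factor $K$. When it decays polynomially, a constant factor in the loss is equivalent to one in time, so we obtain its order but not a leading constant such as the one in [1]. Second, condition (7) keeps the noise in its moderate deviation range. It leaves out the exponentially small losses of priors with finite support. Third, we have assumed $h_{\min}>0$, because Poisson noise near zero rate is far from Gaussian on the square root scale.

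## A Proof of Theorems in Section 4

**Lemma 1.** *For each $\eta\in(0,1)$ there are $\theta,u_0>0$ such that, if $N$ is Poisson with mean $x^2/4$ and $Y=2\sqrt N$, then for either sign*

$$\mathbf P[\pm(Y-x)\ge u]\le e^{-(1-\eta)u^2/2}\quad\text{for }0\le u\le\theta x, \tag{14}$$

$$\mathbf P[\pm(Y-x)\ge u]\ge e^{-(1+\eta)u^2/2}\quad\text{for }u_0\le u\le\theta x. \tag{15}$$

*Proof.* With $\lambda=x^2/4$ and $k=y^2/4$, Taylor expansion gives

$$D(k):=k\log(k/\lambda)-k+\lambda=\tfrac12(y-x)^2\left(1+O(|y-x|/x)\right).$$

For small $\theta$, Eq.(14) follows from the Chernoff bound $e^{-D(k)}$.

For Eq.(15), take $\theta\le1/4$ and $u_0\ge2$, so that $x\ge8$. The window $u\le\pm(y-x)\le u+1$ contains at least $x/8$ integers $k$. By Stirling's bound, each has probability at least $e^{-D(k)}/(e\sqrt k)\ge e^{-D(k)}/(ex)$. For small $\theta$ the total is at least $(8e)^{-1}e^{-(1+\eta/2)(u+1)^2/2}$, which suffices when $u_0$ is large. $\square$

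**Lemma 2.** (a) *Distinct points $s,t,v$ of a separated set satisfy $a(s,v)\le a(s,t)+a(t,v)$. Hence $\rho$ obeys the triangle inequality.*

(b) *If $S$ is bounded and $\inf\sigma>0$, there is a separated set $P$ such that, for each $s\in S$, every nearest point $t\in P$ has $|s-t|\le8\sigma(s)$ and $\sigma(t)\le4\sigma(s)$.*

*Proof.* (a) Both $|s-t|$ and $|t-v|$ exceed $2\sigma(t)$, so

$$|s-v|\le2\max(|s-t|,|t-v|)\le|s-t|\,|t-v|/\sigma(t).$$

Divide by $\sigma(s)$ and take logarithms. The claim for $\rho$ follows because the square root is subadditive.

(b) Among the remaining points of $S$, select a point $v$ whose $\sigma$ is at most twice their infimum. Remove all $s$ with $|s-v|<8\sigma(s)$, and repeat. A point $t$ selected after $v$ has $|t-v|\ge8\sigma(t)\ge4\sigma(v)$. So the selected set $P$ is separated, and the procedure terminates.

If $s$ was removed by $v$, then $|s-v|\le8\sigma(s)$ and $\sigma(v)\le2\sigma(s)$. A nearest point $t\ne v$ is also within $8\sigma(s)$ of $s$, and it has $4\sigma(t)\le|t-v|\le16\sigma(s)$. $\square$

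*Proof of Theorem 1.* Choose $\eta$ with $(1-\eta)(1+\delta)^2\ge1$ and $1+\eta\le(1+\delta)^2$, and take $\theta,u_0$ from Lemma 1. Recall that $x(s)\ge2\sqrt{Th_{\min}}$.

**(a)** Let $t_1,\dots,t_n$ be a shortest ordering of the set $P$ of Lemma 2(b). Put $x_1=2\sqrt{Th_{\min}}$ and

$$y_k=x_k+(1+\delta)\sqrt{2p\,a(t_k,t_{k+1})},\qquad x_{k+1}=y_k+(1+\delta)\sqrt{2p\,a(t_{k+1},t_k)} .$$

Then $x_n-x_1\le W$. Let $x(s)=x_k$ when $t_k$ is the point of $P$ nearest to $s$, with ties broken to the left. Decode $t_k$ when $y_{k-1}\le Y<y_k$, where $y_0=-\infty$ and $y_n=\infty$.

Consider the stimulus $t_i$. By Eq.(14), the event $|Y-x_i|\ge\theta x_i$ has probability at most $2e^{-pcT}$ if $c$ is small. By Eq.(7) it contributes at most $2\sigma(t_i)^p$ to the risk.

Outside this event, the output $t_{i+m}$ with $m\ge1$ requires

$$\theta x_i>Y-x_i\ge u:=(1+\delta)\sqrt{2p}\sum_{k=i}^{i+m-1}\sqrt{a(t_k,t_{k+1})}.$$

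Expand the square, and use Lemma 2(a) and $a>1$. This gives

$$u^2\ge2p(1+\delta)^2\big(a(t_i,t_{i+m})+m(m-1)\big).$$

The error is $|t_{i+m}-t_i|=\sigma(t_i)e^{a(t_i,t_{i+m})}$. By Eq.(14), this output therefore contributes at most $\sigma(t_i)^pe^{-pm(m-1)}$. The outputs $t_{i-m}$ are treated in the same way. Summing over $m$ gives $R(t_i)\le C_p\sigma(t_i)^p$.

For any $s\in S$ with nearest point $t_i$, we have $R(s)\le2^p(R(t_i)+|s-t_i|^p)$. Lemma 2(b) now gives $R(s)\le K^p\sigma(s)^p$.

**(b)** Enlarge $K$ so that $2(2/K)^p<e^{-u_0^2}$. Let $P$ be separated for $K\sigma$, and compute $a$ and $\rho$ with this profile. Order $P$ by nondecreasing $x(\cdot)$, and let $s,t$ be consecutive points.

For the event $A=\{|\hat s-s|\ge|s-t|/2\}$, Markov's inequality gives

$$\mathbf P_s[A]\le(2/K)^pe^{-p\,a(s,t)},\qquad \mathbf P_t[A^c]\le(2/K)^pe^{-p\,a(t,s)} .$$

Let $u=\max\big(u_0,\sqrt{2p\,a(s,t)}/(1+\delta)\big)$, and define $u'$ likewise from $a(t,s)$. By Eq.(7) we have $a\le cT$. So Eq.(15) applies to $u$ and $u'$ when $c$ is small and $T_0$ is large. For the events $U=\{Y\ge x(s)+u\}$ and $U'=\{Y\le x(t)-u'\}$ it yields

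$$\mathbf P_s[U]>2\mathbf P_s[A],\qquad \mathbf P_t[U']>2\mathbf P_t[A^c].$$

Suppose that $x(t)-x(s)<u+u'$. Then $U'$ lies entirely below $U$. The likelihood ratio $d\mathbf P_t/d\mathbf P_s$ is nondecreasing in $N$, so for some $\ell>0$ it is at least $\ell$ on $U$ and at most $\ell$ on $U'$. Therefore

$$\mathbf P_t[A^c]\ge\ell\,\mathbf P_s[U\setminus A]>\ell\,\mathbf P_s[A]\ge\mathbf P_t[U'\cap A]>\mathbf P_t[A^c],$$

which is impossible. Hence $x(t)-x(s)\ge\rho(s,t)/(1+\delta)$. Summing shows that this ordering has length at most $(1+\delta)W$.

**(c)** In (a), using the increasing ordering produces a nondecreasing $h$. In (b), if $h$ is nondecreasing, we may take the increasing ordering. $\square$

*Proof of Theorem 2.*

**(a)** The first inequality is immediate. For the second, let $P=\{s_1<\dots<s_n\}$ be separated, with $n\ge2$. Write $a_{ij}=a(s_i,s_j)$ and $z_i=\log\sigma(s_i)$.

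For $z\in\mathbb R$, cut $P$ into blocks at all gaps longer than $e^z$, and let $C_i(z)$ be the block containing $s_i$. Fix $t>0$ and put

$$B_i=\{(z,C_i(z)):\ z_i\le z<z_i+t\},\qquad B=\bigcup_iB_i .$$

Let $\mu$ be Lebesgue measure in $z$ times counting measure on subsets of $P$. Then $\mu(B_i)=t$. We estimate $\mu(B)$ in two ways.

First, $C_i(z)=C_j(z)$ once $z\ge\log|s_i-s_j|$, and this level exceeds both $z_i$ and $z_j$. Thus $\mu(B_i\cap B_j)\ge(t-\max(a_{ij},a_{ji}))_+$, which implies

$$\mu(B_j\setminus B_i)\le\min(t,a_{ij})+\min(t,a_{ji}).$$

Adding the sets $B_i$ one at a time, along any ordering of $P$, gives

$$\mu(B)-t\le\sum_{i,j\text{ consecutive}}\big(\min(t,a_{ij})+\min(t,a_{ji})\big). \tag{16}$$

Second, let $B_i^+$ be the part of $B_i$ on which $s_i$ is the largest point of its block. These sets are disjoint. We have $\mu(B_n^+)=t$ and $\mu(B_i^+)=\min(t,a_{i,i+1})$ for $i<n$. Together with the same argument for smallest points, this gives

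$$\sum_{i<n}\big(\min(t,a_{i,i+1})+\min(t,a_{i+1,i})\big)\le2(\mu(B)-t). \tag{17}$$

Combine Eq.(16) and Eq.(17), and integrate over $t$ using

$$\sqrt a=\frac14\int_0^\infty\min(t,a)\,t^{-3/2}dt .$$

It follows that the increasing ordering is at most twice as long as any ordering.

**(b)** Use Theorem 1 with a parameter $\delta_1$ satisfying $2(1+\delta_1)^2\le\sqrt{4+\delta}$, and call its constant $K_1$. On $S=[-e^{cT},e^{cT}]$ let $\sigma^p=R+e^{-pcT}$. If this $c$ is small enough and $T$ is large, the hypothesis (7) of that theorem holds. By Theorem 1(b) and part (a),

$$\Lambda^\uparrow(K_1\sigma)\le2(1+\delta_1)W.$$

At time $(4+\delta)T$ the width is $\sqrt{4+\delta}\,W$. By Theorem 1(c), a sigmoidal code then attains $K_1^2\sigma$.

**(c)** Apply (b) to a code with loss at most $2\mathcal L(T)$. The new decoder takes values in $S$, so its risk outside $S$ is at most $(2|s|)^p$. This contributes $O(e^{-(q-p)cT})$ to the loss. By Eq.(5), both exponentially small terms are $o(\mathcal L(T))$. Enlarging $K$ by an absolute factor gives Eq.(8).

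**(d)** Start with an atom at 1 and set $\tau_0=1$. Suppose that $M$ atoms have been placed before stage $n$. Put $m=nM^2$, and add the block of atoms

$$s=\pm e^{-ig}\quad(1\le i\le m),\qquad \pi\{s\}=\tau_n/|s|^p,\qquad \tau_n=e^{-pg(m+1)} .$$

The mass of this block tends to zero as $g\to\infty$. Choose $g\ge n\log(2nm)$ so large that this mass is at most $2^{-n-1}\tau_{n-1}$, and that $e^{-g}$ is at most half the absolute value of every earlier atom. The atom at 1 receives the mass left over after all stages. Distinct atoms satisfy $|s-t|\ge\frac12\max(|s|,|t|)$.

Let $\ell_n=m\sqrt{2pg}$. Fix $\delta_1>0$ with $(1+\delta_1)(1+2\delta_1)\sqrt{4-\delta}<2$, and let $K_1$ be its constant in Theorem 1. Define $T_n$ by $W=(1+2\delta_1)\ell_n$. Both profiles below satisfy Eq.(7) for large $n$, because $gm=o(\ell_n^2)$.

*An unrestricted code.* Let $\sigma(s)=|s|(nm)^{-1/p}$ on block $n$, and $\sigma=e^{-g(m+2)}$ on the earlier atoms. For large $n$ this set is separated. Order it by absolute value.

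- A step between $s$ and $-s$ within block $n$ has length $o(\sqrt g)$.
- A step between successive scales of block $n$ has length $(1+o(1))\sqrt{2pg}$.
- The remaining $M$ steps have total length $O(M\sqrt{gm})=o(\ell_n)$.

By Lemma 2(a), deleting points does not increase the length. Hence $\Lambda(\sigma)\le(1+o(1))\ell_n$. The later blocks have total mass at most $2^{-n}\tau_n$, so Theorem 1(a) gives

$$\mathcal L(T_n)\le K_1^p\left(2/n+e^{-pg}\right)\tau_n+2^{p-n}\tau_n=o(\tau_n).$$

*Sigmoidal codes.* A code with loss at most $(8K_1)^{-p}\tau_n$ attains the profile $|s|/(8K_1)$ on block $n$. For the profile $|s|/8$ this block is separated, and its increasing ordering has length at least $2(m-1)\sqrt{2pg}$. If the code is sigmoidal and uses time $(4-\delta)T_n$, Theorem 1(c) gives

$$(2-o(1))\ell_n\le(1+\delta_1)(1+2\delta_1)\sqrt{4-\delta}\;\ell_n .$$

This is false for large $n$. Thus $\mathcal L^\uparrow((4-\delta)T_n)\ge(8K_1)^{-p}\tau_n$. $\square$

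## B Proof of Theorems in Section 5

Let $\pi$ be admissible. Put $b=2/(q-p)$, $M_q=\int|s|^qd\pi$ and $J_s=[s-\sigma_\tau(s),s+\sigma_\tau(s)]$. It follows from Eq.(9) that $\sigma_\tau$ is 1-Lipschitz, that $\sigma_\tau\ge\tau^{1/p}$, and that

$$\sigma_\tau(s)^p\,\pi(J_s)\ge\tau . \tag{18}$$

**Lemma 3.** *For all sufficiently small $\tau$ the following hold.*

(a) *$\int\sigma_\tau^pd\pi\le C_pQ(\tau)$, where $Q(\tau)=\inf_{n\ge1}(V_n+n\tau)$.*

(b) *Every set of at least two points that is separated for $\sigma_\tau$ lies in $[-\tau^{-b},\tau^{-b}]$.*

(c) *Fix $\gamma\in(0,1)$, on which the threshold for $\tau$ may depend, and define $\delta$ by $(1+\delta)^4=1+\gamma/(4pb+4)$. If a measurable profile $\sigma'$ on $\mathbb R$ has $\int\sigma'^pd\pi\le\tau^{1+\gamma}$, then its restriction to $[-2\tau^{-b},2\tau^{-b}]$ satisfies*

$$\Lambda(\sigma')\ge(1+\delta)^2\Lambda(\sigma_\tau).$$

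*The same holds for $\Lambda^\uparrow$.*

*Proof.* (a) Let $v$ be a point of a quantizer and $C$ its cell. The radius $r=\sigma_\tau(v)/2$ has $r^p\pi([v-r,v+r])<\tau$. Splitting $C$ at this radius gives

$$\sigma_\tau(v)^p\pi(C)\le2^p\tau+2^p\int_C|s-v|^pd\pi .$$

Now use $\sigma_\tau(s)\le\sigma_\tau(v)+|s-v|$ and sum over the cells.

(b) A point $s$ of largest absolute value in the set has $\sigma_\tau(s)\le|s|/2$. Eq.(18) and Markov's inequality give $\tau\le M_q(|s|/2)^{p-q}$.

(c) Let $P$ be separated for $\sigma_\tau$, with at least two points. By Eq.(18), each $J_s$ with $s\in P$ contains a point $s'$ with $\sigma'(s')^p\le\tau^\gamma\sigma_\tau(s)^p$. By (b) it lies in the stated interval. The map $s\mapsto s'$ preserves order, and $|s'-t'|\ge|s-t|/2$.

Hence each $a(s,t)$ increases by at least $(\gamma/p)\log(1/\tau)-\log2$. By (b), its original value is at most $(b+1/p)\log(1/\tau)+\log2$. For small $\tau$ it is therefore multiplied by at least $(1+\delta)^4$. The new set is separated, and the length of every ordering is multiplied by at least $(1+\delta)^2$. $\square$

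Apply Theorem 1(a) to $\sigma_\tau$ on $[-\tau^{-b},\tau^{-b}]$. Stimuli outside this interval add at most $2^pM_q\tau^2$ to the loss. So if $\tau\to0$ and $\log(1/\tau)=o(T)$, then for fixed $\delta$ and large $T$,

$$(1+\delta)\Lambda(\sigma_\tau)\le W\quad\Longrightarrow\quad\mathcal L(T)\le C\,Q(\tau). \tag{19}$$

The same holds for $\Lambda^\uparrow$ and $\mathcal L^\uparrow$.

*Proof of Theorem 3.*

**(a)** For the lower bound, take a code with loss $\epsilon$ and the profile $\sigma$ from the proof of Theorem 2(b). Apply Lemma 2(b) to $K\sigma$. Since $\rho\ge2\sqrt{2p}$, Theorem 1(b) shows that the resulting set has $n=O(W)$ points. Using it as a quantizer gives $V_n\le C\epsilon+O(e^{-c'T})$ for some $c'>0$. So $\epsilon$ is at least of order $W^{-\kappa}$.

For the upper bound we show that

$$\Lambda^\uparrow(\sigma_\tau)=O(\tau^{-1/(1+\kappa)}). \tag{20}$$

This suffices. Indeed $Q(\tau)=O(\tau^{\kappa/(1+\kappa)})$, and Eq.(19) then applies with $\tau$ a large multiple of $W^{-1-\kappa}$.

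List a separated set as $t_1,\dots,t_n$ in order of nondecreasing $\sigma_\tau$. For $i\ge2$, let $D_i$ be the distance from $t_i$ to $\{t_1,\dots,t_{i-1}\}$, and let $b_i=\log(D_i/\sigma_\tau(t_i))$. By Lemma 3(b), all $b_i$ and $|\log\sigma_\tau(t_i)|$ are $O(\log(1/\tau))$.

Inserting $t_i$ multiplies the product of the gaps by at most $D_i$. This is clear at an end, and splitting a gap into parts $d,d'$ multiplies the product by $dd'/(d+d')\le\min(d,d')$. Consequently, summing over neighbours on the line,

$$\sum\big(a(s,t)+a(t,s)\big)\le2\sum_{i\ge2}b_i+O(\log(1/\tau)). \tag{21}$$

Fix $u\ge\log4$ and let $\nu$ be the number of $i$ with $b_i\ge u$. The open intervals of radius $e^u\sigma_\tau(t_i)/2$ around these points are disjoint. A quantizer with $\lfloor\nu/2\rfloor$ points misses at least half of them. If it misses the one around $t_i$, its error on $J_{t_i}$ is at least $e^u\sigma_\tau(t_i)/4$. For $\nu\ge2$, Eq.(18) therefore gives

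$$V_{\lfloor\nu/2\rfloor}\ge(\nu/2)(e^u/4)^p\tau .$$

Hence $\nu\le1+C(\tau e^{pu})^{-1/(1+\kappa)}$. All $b_i$ lie between $\log4$ and $O(\log(1/\tau))$, so integrating over $u$ gives $\sum b_i=O(\tau^{-1/(1+\kappa)})$. Since $\sqrt a\le a$, Eq.(21) implies Eq.(20).

**(b)** Here $Q(\tau)=\tau^{1-o(1)}$. Let $E$ be the right side of Eq.(10). By Lemma 3(b), each $\Lambda(\sigma_\tau)$ is finite, so $E\to\infty$.

Fix $n$ disjoint compact intervals of positive mass. By Lemma 3(a), for small $\tau$ each contains a point with $\sigma_\tau^p\le\sqrt\tau$. Thus $\Lambda(\sigma_\tau)\ge(n-1)\sqrt{\log(1/\tau)}$ for small $\tau$. Since $n$ is arbitrary, $E=o(T)$.

Fix $\gamma\in(0,1/3)$ and take $\delta$ from Lemma 3(c).

For the upper bound on the loss, let $\tau=e^{-(1-3\gamma)E}$ and $\tau'=\tau^{1+2\gamma}>e^{-E}$. For large $T$, Lemma 3(a) gives $\int\sigma_{\tau'}^pd\pi\le\tau^{1+\gamma}$. Lemma 3(c) then gives

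$$(1+\delta)^2\Lambda(\sigma_\tau)\le\Lambda(\sigma_{\tau'})\le W.$$

By Eq.(19), $\mathcal L(T)\le e^{-(1-3\gamma-o(1))E}$.

For the lower bound, let $\tau=e^{-E-1}$, so that $\Lambda(\sigma_\tau)>W$. Suppose that a code has loss at most $\tau^{1+2\gamma}$, and put $\sigma^p=R+\tau^2$. For large $T$, Lemma 3(c) applies to $K\sigma$. On $[-2\tau^{-b},2\tau^{-b}]$ it gives $\Lambda(K\sigma)>(1+\delta)W$. This contradicts Theorem 1(b), whose condition (7) holds because $E=o(T)$.

Letting $\gamma\to0$ proves Eq.(10). The proof for sigmoidal codes is identical. $\square$

*Proof of Theorem 4.* The sum in Eq.(11) is finite, continuous in $F$, and strictly increasing where positive. So $F$ is well defined and tends to infinity. Since the support is infinite, $W/\sqrt F\to\infty$, that is, $F=o(T)$.

Let $S=\{k:\pi_k>e^{-F}\}$ and $k_*=\max_S|k|$. Because all moments are finite, $k_*=e^{o(F)}$, and $\sum_k(1+|k|)^p\pi_k^\eta<\infty$ for every $\eta>0$.

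*Upper bounds.* Under Eq.(12), the intervals $(x(k)-u_k,\,x(k)+u_k)$ are disjoint. Decode $k$ on the $k$-th interval and 0 elsewhere. For large $T$ and every $k$, Eq.(14) gives

$$\pi_k\mathbf P_k[\hat s\ne k]\le2\pi_ke^{-(1-\eta)u_k^2/2}\le2\pi_k^\eta e^{-(1-\eta)F}.$$

An error at $k$ has size at most $k_*+|k|$. Since $\eta$ is arbitrary, the error probability and each $L_p$ loss are at most $e^{-(1-o(1))F}$.

Let $m=\mathbf E|\hat s-s|<1$. Comparison with the distribution proportional to $m^{|k|}$ gives

$$H(s\mid N)\le H(s-\hat s)\le m\log\frac1m+\log\frac{1+m}{1-m}\le e^{-(1-o(1))F}.$$

*Lower bounds.* Fix $\gamma\in(0,1)$ and $\delta>0$ with $1+\delta<\sqrt{1+\gamma}$. We use Theorem 1 with $p=1$. Suppose that a code has error probability at most $e^{-(1+2\gamma)F}$. After clipping its decoder to $[-k_*,k_*]$, it attains for large $T$ the profile on $S$ defined by

$$K\sigma(k)=e^{-(1+\gamma)F}/\pi_k .$$

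This profile satisfies Eq.(7). The set $S$ is separated for $K\sigma$, and

$$2a(k,l)\ge2\big((1+\gamma)F+\log\pi_k\big)\ge(1+\gamma)u_k^2 .$$

In any ordering, all points but two have two neighbours. Hence

$$\Lambda(K\sigma)\ge\sqrt{1+\gamma}\,\big(W-2\sqrt{2F}\big),$$

which contradicts Theorem 1(b) for large $T$.

The least error probability $P_e$ is therefore at least $e^{-(1+o(1))F}$. Rounding the decoder shows that $\mathcal L(T)\ge2^{-p}P_e$. Finally, $H(s\mid N)\ge P_e$, because the entropy of a distribution is at least one minus its largest mass. $\square$

## References

[1] Z Wang, AA Stocker, and DD Lee. Optimal neural tuning curves for arbitrary stimulus distributions: Discrimax, infomax and minimum $L_p$ loss. *Adv. Neural Information Processing Systems*, 25, 2012.

[2] N Brunel and J-P Nadal. Mutual information, Fisher information and population coding. *Neural Computation*, 10:1731–1757, 1998.

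[3] MD McDonnell and NG Stocks. Maximally informative stimuli and tuning curves for sigmoidal rate-coding neurons and populations. *Phys. Rev. Lett.*, 101:058103, 2008.

[4] Z Wang, AA Stocker, and DD Lee. Efficient neural codes that minimize $L_p$ reconstruction error. *Neural Computation*, 28, 2016.

[5] MJ Morais and JW Pillow. Power-law efficient neural codes provide general link between perceptual bias and discriminability. *Adv. Neural Information Processing Systems*, 31, 2018.

[6] M Bethge, D Rotermund, and K Pawelzik. Optimal neural rate coding leads to bimodal firing rate distributions. *Network*, 14:303–319, 2003.

[7] AP Nikitin, NG Stocks, RP Morse, and MD McDonnell. Neural population coding is optimized by discrete tuning curves. *Phys. Rev. Lett.*, 103:138101, 2009.

[8] E Salinas. How behavioral constraints may determine optimal sensory representations. *PLoS Biology*, 4:e387, 2006.

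[9] Y Wu and S Verdú. MMSE dimension. *IEEE Trans. Information Theory*, 57, 2011.

[10] B Moore, G Takahara, and F Alajaji. Pairwise optimization of modulation constellations for non-uniform sources. *Canadian J. Electrical and Computer Engineering*, 34, 2009.

[11] S Graf and H Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, 2000.

[12] AB Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] LD Brown and MG Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

[14] M Kleiner and B Rimoldi. Asymptotically optimal joint source-channel coding with minimal delay. arXiv:0904.1281, 2009.

[15] DJ Rosenkrantz, RE Stearns, and PM Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM J. Computing*, 6, 1977.

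[16] A Erschler and I Mitrofanov. Spaces that can be ordered effectively: virtually free groups and hyperbolicity. *Geometriae Dedicata*, 217, 2023.

[17] M Kesseböhmer, A Niemann, and S Zhu. Quantization dimensions of compactly supported probability measures via Rényi dimensions. *Trans. Amer. Math. Soc.*, 376, 2023.
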